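# A Short Convergence Proof for Hierarchical Federated Learning with Multi-Timescale Gradient Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-timescale gradient correction (MTGC), introduced by Fang, Han, Chen, Wang and Brinton, is a hierarchical federated learning algorithm whose non-convex convergence bound does not depend on data heterogeneity. The original proof tracks five coupled error quantities through seven lemmas and a Lyapunov function. In this paper, we prove the same theorem with one error quantity and two short lemmas. Our key idea is to compare every model and every gradient, at both levels of the hierarchy, with its value at the most recent global model. The heterogeneity then cancels by a linear identity, and the triangle inequality controls what remains. The resulting bound holds for a wider range of learning rates and has no larger constants. The argument also extends to hierarchies of any depth, with constants independent of the depth.

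## 1 Introduction

In hierarchical federated learning (HFL), clients average their models frequently within groups, and the groups average their models less frequently through a central server [2, 3]. When the data are heterogeneous, clients drift away from their group and groups drift away from each other. Fang et al. [1] proposed MTGC, which adds one gradient correction for each kind of drift. Their main theorem is a non-convex convergence bound that has linear speedup and needs no bound on the heterogeneity.

**Fundamental challenges.** The two corrections are refreshed at different frequencies. Each affects the models, and the models determine the next values of both. An analysis that assigns an error to each drift and each correction must therefore solve a system of coupled inequalities on two timescales. The final bound in [1], however, depends on the two aggregation periods only through their product. This leads to the following question:

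> *Can the convergence theorem of MTGC be proved on a single timescale, with a single measure of drift?*

### 1.1 Contributions

We answer this question affirmatively.

- We give a short, self-contained proof of Theorem 4.1 and Corollary 4.1 of [1], for the same algorithm under the same assumptions. It combines a standard descent lemma with one linear inequality for the *radius* of a global round. There is no Lyapunov function and no recursion for the correction errors.
- The proof gives a slightly stronger statement. The admissible learning rate grows from $1/(40EHL)$ to $1/(15EHL)$, and the bound also covers the global models that the server actually holds.
- We extend the bound to any number of levels, a case that [1] leaves for future work. The main proof does not use this extension.

### 1.2 Related Works

**Hierarchical FL.** Without corrections, the bounds for hierarchical averaging in [2, 3] depend on the heterogeneity. The split of gradient variation into between-group and within-group parts appears in [3] as upward and downward divergence. The closest work to ours is [1]. The algorithm, the closed form of its corrections and the convergence rate are all due to that paper, and we know of no other proof of its theorem.

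**Gradient tracking/correction.** The single-level predecessors of MTGC are SCAFFOLD [4] and VRL-SGD [5]. Both express the correction through the average gradient of the previous round. Applying the descent inequality once per round, and measuring drift from the last server model, is standard from [4]. For FedLin [6], whose correction is computed at that model, the drift is bounded directly by the global gradient. Our Lemma A.2 is a version of this estimate for corrections that are nested, stale and noisy. Sharper single-level rates under Hessian similarity are given in [7].

**Proof techniques.** Bounding a stale gradient through the recent movement of the iterates is familiar from incremental aggregated gradient methods [8]. A delay-based view has also recently shortened the analysis of SAG and SAGA [9]. Maximal errors over a communication period are used to bridge two timescales in [10]. Our last step, which combines two inequalities between sequence norms, is an elementary small-gain argument in the spirit of [11]. Our contribution is to show that, with these tools, the levels of MTGC need not be analyzed separately. The proofs below do not rely on any result of these papers.

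## 2 Background and Motivation

### 2.1 Problem Setup: Hierarchical FL

The clients are partitioned into groups $\mathcal C_1,\dots,\mathcal C_N$ of sizes $n_1,\dots,n_N$. Client $i$ has the loss $F_i(x)=\mathbb E_{\xi\sim\mathcal D_i}F_i(x,\xi)$ on $\mathbb R^d$. Give each client $i\in\mathcal C_j$ the weight $w_i=1/(Nn_j)$, so that $\sum_i w_i=1$. The objective $f$ and the effective number of clients $\tilde N$ are defined by

$$
f=\frac1N\sum_{j=1}^N\frac1{n_j}\sum_{i\in\mathcal C_j}F_i=\sum_i w_iF_i,
\qquad
\frac1{\tilde N}=\frac1{N^2}\sum_{j=1}^N\frac1{n_j}=\sum_i w_i^2 .
$$

We assume $f\ge f^*$, fix an initial model $\bar x^0$, and put $\mathcal F_0=f(\bar x^0)-f^*$. The Euclidean norm is written $|\cdot|$.

Training has $T$ global rounds. A global round consists of $E$ group rounds, each with $H$ local steps of learning rate $\gamma>0$. We write $\eta=\gamma EH$.

### 2.2 Limitation of the Existing Analysis

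The proof in [1, Appendix F] compares each client with its current group model, and each group with the current average of all groups. These reference points move during a global round, and so do the ideal corrections attached to them. That proof consequently tracks client drift, group drift, two correction errors and the movement of the group models. Our reference point is common to all clients and stays fixed for a whole global round.

## 3 Algorithm

### 3.1 Intuition: Corrections as Projections

A *stack* $u=(u_i)_i$ contains one vector of $\mathbb R^d$ for each client. We identify a vector of $\mathbb R^d$ with the stack that repeats it at every client. Define group averaging $A$, global averaging $B$ and the stacked gradient by

$$
(Au)_i=\frac1{n_j}\sum_{i'\in\mathcal C_j}u_{i'}\quad(i\in\mathcal C_j),\qquad
Bu=\sum_i w_iu_i,\qquad
\nabla F(u)=\big(\nabla F_i(u_i)\big)_i .
$$

For the inner product $\sum_i w_i\langle u_i,v_i\rangle$, the maps $A$ and $B$ are orthogonal projections with $AB=BA=B$. Hence $I-A$ and $A-B$ are orthogonal projections as well. If $x\in\mathbb R^d$ and $\phi=\nabla F(x)$, then

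$$
\phi-(I-A)\phi-(A-B)\phi=B\phi=\nabla f(x). \tag{1}
$$

This is the ideal corrected gradient that motivates MTGC in [1, Section 3.1], and it holds however different the losses are. We will see that the actual update direction is the left side of (1) with each copy of $\phi$ replaced by an estimate.

### 3.2 MTGC in Stacked Form

Let $x_h^{t,e}$ be the stack of client models at local step $h$ of group round $e$ in global round $t$. Let $g_h^{t,e}=\big(\nabla F_i(x_{i,h}^{t,e},\xi_{i,h}^{t,e})\big)_i$ be the stack of their stochastic gradients.

**Algorithm 1 (MTGC [1]).** For $t=0,\dots,T-1$:

1. Set $x_0^{t,0}=\bar x^t$ and $z^{t,0}=-(I-A)g_0^{t,0}$. If $t=0$, also set $y^0=-(A-B)g_0^{0,0}$.
2. For $e=0,\dots,E-1$:
   - for $h=0,\dots,H-1$, set $x_{h+1}^{t,e}=x_h^{t,e}-\gamma\,(g_h^{t,e}+z^{t,e}+y^t)$;
   - set $x_0^{t,e+1}=Ax_H^{t,e}$ and $z^{t,e+1}=z^{t,e}+\frac1{\gamma H}\,(x_H^{t,e}-x_0^{t,e+1})$.
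3. Set $\bar x^{t+1}=Bx_0^{t,E}$ and $y^{t+1}=y^t+\frac1\eta\,(x_0^{t,E}-\bar x^{t+1})$.

For $i\in\mathcal C_j$, the $i$-th entries of $x_0^{t,e}$, $z^{t,e}$ and $y^t$ are denoted $\bar x_j^{t,e}$, $z_i^{t,e}$ and $y_j^t$ in [1]. The virtual global model of [1] is $\hat x^{t,e}=Bx_0^{t,e}$.

**Closed form of the updates.** For completeness, we derive the formulas of [1, Section 3.2]. The initial values and increments of $z$ lie in the range of $I-A$, and those of $y$ lie in the range of $A-B$. Thus $Az=0$, $Ay=y$ and $By=0$ throughout. Also $Ax_0^{t,e}=x_0^{t,e}$.

Let $\bar g^{t,e}=\frac1H\sum_{h<H}g_h^{t,e}$ and $\bar g^t=\frac1E\sum_{e<E}\bar g^{t,e}$. Then

$$
x_H^{t,e}=x_0^{t,e}-\gamma H(\bar g^{t,e}+z^{t,e}+y^t),
\qquad
x_0^{t,E}=\bar x^t-\eta\,(A\bar g^t+y^t).
$$

The first identity sums the local steps. The second follows by applying $A$ to the first and summing over $e$. Now apply $I-A$ to the first identity, and $I-B$ and $B$ to the second. Substituting into Algorithm 1 gives

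$$
z^{t,e+1}=-(I-A)\bar g^{t,e},\qquad
y^{t+1}=-(A-B)\bar g^t,\qquad
\bar x^{t+1}=\bar x^t-\eta B\bar g^t. \tag{2}
$$

## 4 Convergence Analysis

We use the assumptions of [1].

**Assumption 1.** Every $F_i$ is differentiable, and $|\nabla F_i(x)-\nabla F_i(x')|\le L|x-x'|$ for all $x,x'$.

**Assumption 2.** For all $i$ and $x$, and for $\xi\sim\mathcal D_i$, we have $\mathbb E\,\nabla F_i(x,\xi)=\nabla F_i(x)$ and $\mathbb E|\nabla F_i(x,\xi)-\nabla F_i(x)|^2\le\sigma^2$.

As in the variance computations of [1], the samples $\xi_{i,h}^{t,e}$ are independent across clients and steps. The following results are proved in Appendix A.

**Theorem 4.1.** *Under Assumptions 1 and 2, if $\gamma\le\frac1{15EHL}$, then Algorithm 1 satisfies*

$$
\frac1T\sum_{t=0}^{T-1}\max_{0\le e<E}\mathbb E\big|\nabla f(\hat x^{t,e})\big|^2
\le\frac{4\mathcal F_0}{\gamma TEH}+\frac{4\gamma L\sigma^2}{\tilde N}+324\,\gamma^2E^2H^2L^2\sigma^2. \tag{3}
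$$

*In particular, the same bound holds for $\frac1{TE}\sum_{t=0}^{T-1}\sum_{e=0}^{E-1}\mathbb E|\nabla f(\hat x^{t,e})|^2$.*

The proof has two steps. Let $R_t$ be the largest root-mean-square distance of the clients from $\bar x^t$ during round $t$. First, by (2), a global round is one stochastic gradient step whose bias is at most $LR_t$. Second, every gradient used in round $t$, including those stored in the corrections, was evaluated within distance $R_t$ or $2R_{t-1}$ of $\bar x^t$. By (1), every local direction is then close to $\nabla f(\bar x^t)$, which bounds $R_t$ in turn.

**Corollary 4.1.** *Under Assumptions 1 and 2, with $\mathcal F_0>0$, there is a learning rate $\gamma\le\frac1{40EHL}$ for which the left side of (3) is at most*

$$
8\sqrt{\frac{\mathcal F_0L\sigma^2}{\tilde NTEH}}+328\Big(\frac{\mathcal F_0L\sigma}{T}\Big)^{2/3}+\frac{160L\mathcal F_0}{T}.
$$

**Discussions.** Theorem 4.1 of [1] bounds the average over $t$ and $e$ by the three terms in (3), up to absolute constants, when $\gamma\le1/(40EHL)$. The constants obtained in its proof are $4$, $4$ and $3520$. Our theorem therefore implies that result, including its explicit form. Since $\hat x^{t,0}=\bar x^t$, inequality (3) also bounds $\frac1T\sum_t\mathbb E|\nabla f(\bar x^t)|^2$.

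## 5 Conclusion and Limitation

We have derived the convergence theorem of MTGC from one descent inequality and one bound on the radius of a round. Appendix B carries the argument over to deeper hierarchies. Like [1], we assume full participation and the gradient-based initialization of $z^{t,0}$, so the zero initialization used in the experiments of [1] is not covered. Our radius bound ignores cancellation between noise terms, and we do not claim that the last term of (3) is optimal.

## References

[1] W. Fang, D.-J. Han, E. Chen, S. Wang, C. G. Brinton. Hierarchical federated learning with multi-timescale gradient correction. NeurIPS, 2024. arXiv:2409.18448.

[2] L. Liu, J. Zhang, S. H. Song, K. B. Letaief. Client-edge-cloud hierarchical federated learning. IEEE ICC, 2020.

[3] J. Wang, S. Wang, R.-R. Chen, M. Ji. Demystifying why local aggregation helps: Convergence analysis of hierarchical SGD. AAAI, 2022.

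[4] S. P. Karimireddy, S. Kale, M. Mohri, S. J. Reddi, S. U. Stich, A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML, 2020.

[5] X. Liang, S. Shen, J. Liu, Z. Pan, E. Chen, Y. Cheng. Variance reduced local SGD with lower communication complexity. arXiv:1912.12844, 2019.

[6] A. Mitra, R. Jaafar, G. J. Pappas, H. Hassani. Linear convergence in federated learning: Tackling client heterogeneity and sparse gradients. NeurIPS, 2021.

[7] Z. Tovmasyan, S. Hanzely, E. Shulgin, P. Richtárik, S. U. Stich. SCAFFOLD under Hessian similarity: Sharp convergence rates. arXiv:2610.35663, 2026.

[8] M. Gürbüzbalaban, A. Ozdaglar, P. A. Parrilo. On the convergence rate of incremental aggregated gradient algorithms. SIAM Journal on Optimization, 2017.

[9] F. Zhu, R. W. Heath Jr., A. Mitra. A short and unified convergence analysis of the SAG, SAGA, and IAG algorithms. arXiv:2602.05304, 2026.

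[10] A. Fainman, S. Vlaski. On the convergence of decentralized stochastic gradient-tracking with finite-time consensus. arXiv:2505.23577, 2025.

[11] A. Nedić, A. Olshevsky, W. Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. SIAM Journal on Optimization, 2017.

# Appendix

## A Proof of the Main Results

### A.1 Preliminaries

For a random stack $u$, define the $L^2$ norm

$$
\|u\|=\Big(\mathbb E\sum_i w_i|u_i|^2\Big)^{1/2}.
$$

For a random vector $v\in\mathbb R^d$, this gives $\|v\|^2=\mathbb E|v|^2$. The projections $A$, $B$, $I-A$ and $A-B$ do not increase this norm.

Assumption 1 makes $f$ an $L$-smooth function and makes $\nabla F$ an $L$-Lipschitz map for $\|\cdot\|$. The model $x_h^{t,e}$ depends only on samples from earlier steps, so Assumption 2 gives $\|g_h^{t,e}-\nabla F(x_h^{t,e})\|\le\sigma$. By the triangle inequality, every random stack $u$ satisfies

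$$
\|g_h^{t,e}-\nabla F(u)\|\le\sigma+L\|x_h^{t,e}-u\|. \tag{4}
$$

Here $u$ may depend on the samples in any way. Taking $u=0$ and inducting over the steps shows that all iterates have finite norm. Hence all expectations below are finite.

### A.2 Proofs of Theorem 4.1 and Corollary 4.1

Define the gradient size and the radius of round $t$ by

$$
G_t=\|\nabla f(\bar x^t)\|,\qquad
R_t=\max_{0\le e<E,\ 0\le h\le H}\|x_h^{t,e}-\bar x^t\|,\qquad R_{-1}=0 .
$$

Since $\hat x^{t,e}=Bx_0^{t,e}$, $\bar x^{t+1}=Bx_H^{t,E-1}$ and $B\bar x^t=\bar x^t$, we have

$$
\|\hat x^{t,e}-\bar x^t\|\le R_t,\qquad \|\bar x^{t+1}-\bar x^t\|\le R_t. \tag{5}
$$

The following two lemmas are proved in Appendix A.3.

**Lemma A.1 (descent).** *Under Assumptions 1 and 2, if $\eta L\le\frac12$, then*

$$
G_t^2\le\frac2\eta\,\mathbb E\big[f(\bar x^t)-f(\bar x^{t+1})\big]+\frac{2\gamma L\sigma^2}{\tilde N}+L^2R_t^2 .
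$$

**Lemma A.2 (radius).** *Under Assumptions 1 and 2,*

$$
R_t\le\eta\,\big(G_t+3\sigma+2LR_t+2LR_{t-1}\big).
$$

#### A.2.1 Proof of Theorem 4.1

Let $G$ and $R$ be the root mean squares of $G_t$ and $R_t$ over $t=0,\dots,T-1$, and let

$$
S=\Big(\frac{2\mathcal F_0}{\eta T}+\frac{2\gamma L\sigma^2}{\tilde N}\Big)^{1/2}.
$$

Averaging Lemma A.1 over $t$ gives $G^2\le S^2+L^2R^2$, and hence $G\le S+LR$.

The shifted sequence $R_{t-1}$ has root mean square at most $R$. Lemma A.2 and the triangle inequality in $\mathbb R^T$ therefore give

$$
R\le\eta\,(G+3\sigma+4LR)\le\eta\,(S+3\sigma)+5\eta LR .
$$

Since $\eta L\le\frac1{15}$, it follows that $LR\le\frac32\eta L(S+3\sigma)\le\frac1{10}S+\frac92\eta L\sigma$.

By (5), $\|\nabla f(\hat x^{t,e})\|\le G_t+LR_t$ for every $e$. So the left side of (3) is at most

$$
(G+LR)^2\le(S+2LR)^2\le\Big(\frac65S+9\eta L\sigma\Big)^2\le2S^2+324\,\eta^2L^2\sigma^2,
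$$

where the last step uses $(p+q)^2\le\frac43p^2+4q^2$. This is (3). $\square$

#### A.2.2 Proof of Corollary 4.1

Take $\gamma=\eta/(EH)$ with $\eta=\min\{\eta_1,\eta_2,\eta_3\}$, where

$$
\eta_1=\frac1{40L},\qquad
\eta_2=\Big(\frac{\mathcal F_0\tilde NEH}{L\sigma^2T}\Big)^{1/2},\qquad
\eta_3=\Big(\frac{\mathcal F_0}{L^2\sigma^2T}\Big)^{1/3},
$$

and $\eta_2=\eta_3=\infty$ if $\sigma=0$. In (3), use $1/\eta\le1/\eta_1+1/\eta_2+1/\eta_3$ for the first term. If $\sigma>0$, use $\eta\le\eta_2$ for the second term and $\eta\le\eta_3$ for the third. If $\sigma=0$, these two terms vanish. $\square$

### A.3 Proofs of Lemmas A.1 and A.2

#### A.3.1 Proof of Lemma A.1

By (2), $\bar x^{t+1}=\bar x^t-\eta(\mu+\zeta)$, where

$$
\mu=\frac1{EH}\sum_{e,h}B\nabla F(x_h^{t,e}),\qquad
\zeta=\frac1{EH}\sum_{e,h,i}w_i\big(g_{i,h}^{t,e}-\nabla F_i(x_{i,h}^{t,e})\big),
$$

and the sums run over $e<E$ and $h<H$. Since $B\nabla F(\bar x^t)=\nabla f(\bar x^t)$, we have $\|\mu-\nabla f(\bar x^t)\|\le LR_t$.

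Each summand of $\zeta$ has mean zero given all samples of earlier steps and the other clients' samples of the same step. The summands are thus orthogonal in $L^2$ to each other and to $\nabla f(\bar x^t)$. In particular, $\|\zeta\|^2\le\sigma^2/(EH\tilde N)$.

Smoothness of $f$ and $\|\mu+\zeta\|^2\le2\|\mu\|^2+2\|\zeta\|^2$ now give

$$
\begin{aligned}
\mathbb E\big[f(\bar x^{t+1})-f(\bar x^t)\big]
&\le-\eta\,\mathbb E\langle\nabla f(\bar x^t),\mu\rangle+L\eta^2\|\mu\|^2+L\eta^2\|\zeta\|^2\\
&=-\frac\eta2G_t^2+\frac\eta2\|\mu-\nabla f(\bar x^t)\|^2-\frac\eta2(1-2\eta L)\|\mu\|^2+L\eta^2\|\zeta\|^2\\
&\le-\frac\eta2G_t^2+\frac\eta2L^2R_t^2+\frac{\eta\gamma L\sigma^2}{\tilde N}.
\end{aligned}
$$

Multiplying by $2/\eta$ and rearranging proves the lemma. $\square$

#### A.3.2 Proof of Lemma A.2

Let $\phi=\nabla F(\bar x^t)$. By (2) and the initialization, every local direction $v=g_h^{t,e}+z^{t,e}+y^t$ of round $t$ has the form

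$$
v=g-(I-A)a-(A-B)b .
$$

Here $g=g_h^{t,e}$, the stack $a$ is $\bar g^{t,e-1}$ (or $g_0^{t,0}$ if $e=0$), and the stack $b$ is $\bar g^{t-1}$ (or $g_0^{0,0}$ if $t=0$).

The gradients in $g$ and $a$ are evaluated at models of round $t$, which lie within $R_t$ of $\bar x^t$ in the norm $\|\cdot\|$. The gradients in $b$ are evaluated within $2R_{t-1}$ of $\bar x^t$: for $t\ge1$ this follows from (5), and for $t=0$ the evaluation point is $\bar x^0$ itself. Thus (4) and convexity of the norm give

$$
\|g-\phi\|\le\sigma+LR_t,\qquad \|a-\phi\|\le\sigma+LR_t,\qquad \|b-\phi\|\le\sigma+2LR_{t-1}. \tag{6}
$$

Subtracting identity (1) from $v$ yields

$$
v-\nabla f(\bar x^t)=(g-\phi)-(I-A)(a-\phi)-(A-B)(b-\phi),
$$

and therefore

$$
\|v\|\le G_t+3\sigma+2LR_t+2LR_{t-1}.
$$

The round starts at $\bar x^t$. Each of its $EH$ local steps increases $\|x-\bar x^t\|$ by at most $\gamma$ times this bound. Group averaging does not increase it, because $Ax-\bar x^t=A(x-\bar x^t)$. Since $\gamma EH=\eta$, the lemma follows. $\square$

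## B Extension to an Arbitrary Number of Levels

A multi-level version of MTGC is proposed in [1, Appendix E], without analysis and without specified initial corrections. We make it precise by using the initialization and correction update of Algorithm 1 at every level.

Take any positive weights $w_i$ with sum one, and keep $f=\sum_i w_iF_i$ and $1/\tilde N=\sum_i w_i^2$. Let $A_0=B,A_1,\dots,A_M=I$ be the weighted averaging maps of successively finer partitions of the clients, and put $\Pi_m=A_m-A_{m-1}$. Then $B,\Pi_1,\dots,\Pi_M$ are mutually orthogonal projections with sum $I$. As in [1], the aggregation periods satisfy $P_1>\dots>P_M$ and $P_{m+1}\mid P_m$. Consequently $\sum_{m\ge2}P_m\le P_1$.

**Algorithm 2.** Start from the stack $x=\bar x^0$. For $k=0,\dots,TP_1-1$:

1. Compute the stack $g_k$ of stochastic gradients at $x$ from fresh independent samples. If $k=0$, set $\nu_1=-\Pi_1g_k$. For each $m\ge2$ with $P_{m-1}\mid k$, set $\nu_m=-\Pi_mg_k$.
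2. Set $x\leftarrow x-\gamma\,(g_k+\nu_1+\dots+\nu_M)$.
3. For $m=M,\dots,1$, if $P_m\mid k+1$, set $\nu_m\leftarrow\nu_m+\frac1{\gamma P_m}(x-A_{m-1}x)$ and then $x\leftarrow A_{m-1}x$.

For $M=2$, $P_1=EH$ and $P_2=H$, this is Algorithm 1 with $\nu_1=y$ and $\nu_2=z$. Let $\hat x_k$ be the value of $Bx$ at the start of step $k$.

**Theorem B.1.** *Under Assumptions 1 and 2, if $\gamma\le\frac1{21P_1L}$, then for every $M$, Algorithm 2 satisfies*

$$
\frac1T\sum_{t=0}^{T-1}\ \max_{tP_1\le k<(t+1)P_1}\mathbb E|\nabla f(\hat x_k)|^2
\le\frac{4\mathcal F_0}{\gamma TP_1}+\frac{4\gamma L\sigma^2}{\tilde N}+900\,\gamma^2P_1^2L^2\sigma^2 .
$$

*Proof.* Put $\eta=\gamma P_1$, and let $\bar x^t$ be the common model after $tP_1$ steps. Let $R_t$ be the maximum of $\|x-\bar x^t\|$ over all stages of the next $P_1$ steps, which form round $t$. Define $G_t$, $G$, $R$, $S$ and $R_{-1}$ as before.

When line 3 processes level $m$, we have $x=A_mx$. The increment of $\nu_m$ is then $\Pi_mx/(\gamma P_m)$, so $\nu_m$ stays in the range of $\Pi_m$. Line 2 therefore changes $Bx$ by $-\gamma Bg_k$, and it changes $\Pi_mx$ by $-\gamma(\Pi_mg_k+\nu_m)$. Averaging preserves $Bx$, so the proof of Lemma A.1 applies with $P_1$ in place of $EH$. This gives $G\le S+LR$.

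Averaging by $A_{l-1}$ preserves $\Pi_mx$ if $l>m$ and sets it to zero if $l\le m$. Thus $\Pi_mx$ starts each period of length $P_m$ at zero, and at the end of the period line 3 sets $\nu_m$ to the mean of $-\Pi_mg_k$ over that period. In round $t$, we can therefore write $\nu_m=-\Pi_ma_m$. For $m\ge2$, the stack $a_m$ is an average of gradients from round $t$, because $\nu_m$ is reinitialized when the round begins. The stack $a_1$ is the average gradient of round $t-1$, or $g_0$ if $t=0$. Hence the three bounds in (6) hold for $g_k$, for $a_m$ with $m\ge2$, and for $a_1$, respectively.

Now decompose $x-\bar x^t=(Bx-\bar x^t)+\sum_m\Pi_mx$. The first part is a sum of at most $P_1$ terms $-\gamma Bg_k$. The part $\Pi_mx$ is a sum of at most $P_m$ terms $-\gamma\Pi_m(g_k-a_m)$. Therefore

$$
\begin{aligned}
R_t&\le\eta\,(G_t+\sigma+LR_t)+\eta\,(2\sigma+LR_t+2LR_{t-1})+\gamma\sum_{m\ge2}P_m\,(2\sigma+2LR_t)\\
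&\le\eta\,(G_t+5\sigma+4LR_t+2LR_{t-1}).
\end{aligned}
$$

Taking root mean squares and using $G\le S+LR$ gives $R\le\eta(S+5\sigma)+7\eta LR$. Since $\eta L\le\frac1{21}$, we obtain $LR\le\frac1{14}S+\frac{15}2\eta L\sigma$. As in Appendix A.2.1, the left side of the claimed inequality is at most

$$
(S+2LR)^2\le\Big(\frac87S+15\eta L\sigma\Big)^2\le2S^2+900\,\eta^2L^2\sigma^2. \qquad\square
$$
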